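# Mutual Information at the Edge of Chaos: Exact Small-Noise Laws for Networks of Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean field approximation of a lower bound led Tanner and Ughi to suggest that the mutual information between the input and a deep layer of a noisy random network is largest on the edge of chaos. We determine the mutual information itself, to leading order as the noise level $\varepsilon$ tends to zero. The results hold for Gaussian inputs, weights and biases, any fixed width $n\ge2$, positive bias variance and smooth sigmoidal activations. The edge of chaos is the set where the top Lyapunov exponent vanishes. Off this set, the information is piecewise linear in the depth and disappears at an explicit multiple of $\log(1/\varepsilon)$. On it, the information survives to depth of order $\log^2(1/\varepsilon)$ and follows a universal law, the heat content of an interval. At depths between these two scales, the maximisers of the mutual information over any compact parameter set that meets the edge of chaos converge to that edge.

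## I. Introduction

A randomly initialised deep neural network (DNN) either draws nearby inputs together or drives them apart. The boundary between these ordered and chaotic phases is the edge of chaos (EoC) [2], and very deep networks are observed to train best near it [3]. Tanner and Ughi [1] asked whether the EoC is also where a DNN transmits the most information. They considered the noisy network
$$h_\ell=W_\ell x_{\ell-1}+b_\ell+\varepsilon\xi_\ell,\qquad x_\ell=\phi(h_\ell),\qquad x_0=X\in\mathbb R^n, \tag{1}$$
where the entries of $X$, $W_\ell$, $b_\ell$, $\xi_\ell$ are independent centred Gaussians of variances $\sigma_x^2$, $\sigma_w^2/n$, $\sigma_b^2$, $1$. With $\mathcal W$ denoting all weights and biases, the quantity of interest is the mutual information (MI)
$$I_L=I(X;h_L\mid\mathcal W).$$
Their evidence for the optimality of the EoC was an approximate lower bound on $I_L$. A lower bound cannot locate a maximum, so here we compute $I_L$.

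We assume throughout:

**(A)** The width $n\ge2$ and $\sigma_x>0$ are fixed, and $(\sigma_w,\sigma_b)$ lies in a compact set $\mathcal K\subset(0,\infty)^2$. The activation is $C^2$, the functions $\phi,\phi',\phi''$ are bounded, and $\phi'(z)\ge e^{-C(1+z^2)}$. The noise level is $\varepsilon=e^{-N}$ with $N\to\infty$.

This covers tanh, erf, arctan and the logistic function. Let $\lambda_1\ge\dots\ge\lambda_n$ be the Lyapunov exponents of the Jacobian of the noiseless network, and let $\nu^2$ be the variance per layer of its log-norm. As in [4], the EoC at width $n$ is the set $\{\lambda_1=0\}$.

Our main result is that the EoC squares the depth to which information penetrates. If $\lambda_1\neq0$, then $I_L$ is of order $N$ for $L\sim tN$ with $t<t_*$, and tends to zero for $t>t_*$. Here
$$t_*=\frac1{|\lambda_1|}\quad(\lambda_1<0),\qquad t_*=\frac{\text{Kaplan–Yorke dimension}}{\text{sum of the positive exponents}}\quad(\lambda_1>0).$$
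If $\lambda_1=0$ and $L\sim\tau N^2$ with $\tau>0$, then
$$\frac{I_L}{N}\longrightarrow\frac8{\pi^2}\sum_{k\ \mathrm{odd}}\frac{e^{-k^2\pi^2\nu^2\tau/2}}{k^2}. \tag{2}$$
We also find the crossover between these behaviours. It shows that if $\mathcal K$ meets the EoC and $N\ll L=O(N^2)$, then the maximisers of $I_L$ over $\mathcal K$ satisfy $\lambda_1=o(N/L)$.

Section II bounds entropies through the Jacobians of the network. Section III computes the MI at depth of order $N$, and Section IV computes it at greater depths. Section V compares initialisations and shows that for tanh the EoC exists at all large widths and approaches the mean field EoC.

## II. Jacobian Bounds on the MI

Noise was added to the hidden layers in [5] to make the MI of a DNN finite. At fixed depth and diverging width, the MI per neuron of related multi-layer models is given by a variational formula [6], [7]. The dependence on the initialisation was studied through mean field lower bounds in [1] and [8]. Strong data processing inequalities [9] give upper bounds at every depth, but these are worst-case bounds and do not detect the EoC.

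We use instead the covering argument of Douady and Oesterlé [10] and the transversality argument of Falconer [11]. Propositions 4 and 5 below are noisy, finite-depth counterparts of the dimension formula of Ledrappier and Young [12].

Constants $c,C$ are uniform over $\mathcal K$ unless stated otherwise, $N$ is large, and depths in this section are at most $N^3$. We write $s_1\ge\dots\ge s_n$ for singular values. A *path* is the sequence (1) produced by one choice of input and noise. Primes denote a second path in the same network, and
$$\delta_\ell=h_\ell'-h_\ell,\qquad\Delta_\ell=x_\ell'-x_\ell .$$
The inputs and the first $\ell$ layers, including their noises, generate the $\sigma$-field $\mathcal F_\ell$.

### A. The Lyapunov Exponents

Positivity of $\sigma_b$ gives the following property.

**(G)** Let $\ell\ge2$. Condition on $\mathcal F_{\ell-1}$, $h_\ell$, $\xi_\ell$ and all later weights, biases and noises. Then the rows of $W_\ell$ are independent Gaussian vectors with a common covariance that is at least $cI$.

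Indeed, with $x=x_{\ell-1}$, which is bounded, this covariance is
$$\frac{\sigma_w^2}{n}\Big(I-\frac{\sigma_w^2xx^\top}{\sigma_w^2|x|^2+n\sigma_b^2}\Big).$$

Put $D_\ell=\operatorname{diag}\phi'(h_\ell)$ and
$$J_{j,k}=\frac{\partial h_k}{\partial h_j}=W_kD_{k-1}\cdots W_{j+1}D_j,\qquad B_{j,k}=D_kJ_{j+1,k}.$$
Let
$$A_\ell=1+|h_\ell|^2+|\xi_\ell|^2+\|W_\ell\|^2+\log^+\|W_\ell^{-1}\|.$$
The matrices $W_\ell^{\pm1}$ and $D_\ell^{\pm1}$ have norm at most $e^{CA_\ell}$. Moreover
$$\mathbb E[e^{cA_\ell}\mid\mathcal F_{\ell-1}]\le C\quad(\ell\ge2),\qquad\mathbb P(A_1>z)\le Ce^{-c\sqrt z}. \tag{3}$$
Starting from $Q_1=I$, take QR decompositions $D_\ell W_\ell Q_{\ell-1}=Q_\ell R_\ell$ with positive diagonal. Set
$$S^i_k=\sum_{\ell=2}^k\log(R_\ell)_{ii},\qquad S_k=S_k^1 .$$

**Proposition 1.** *The exponents $\lambda_i$ exist and are Lipschitz on $\mathcal K$, with $\lambda_1>\lambda_2$. The variance $\nu^2$ is continuous and positive. For $1\le j<k$ and $z\ge1$,*
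$$\mathbb P\big(|\log s_i(B_{j,k})-(S^i_k-S^i_j)|>z\mid\mathcal F_j\big)\le Ce^{-cz}, \tag{4}$$
$$\mathbb P\big(|S^i_k-S^i_j-(k-j)\lambda_i|>C(\sqrt{(k-j)z}+z)\big)\le2e^{-z}, \tag{5}$$
*and $\mathbb E[S_k-S_j\mid\mathcal F_j]=(k-j)\lambda_1+O(1)$. As $L\to\infty$, along any sequence of parameters in $\mathcal K$, the process $(S_{\lceil uL\rceil}-uL\lambda_1)/(\nu\sqrt L)$, $0<u\le1$, converges in law to standard Brownian motion.*

*Proof.* The pairs $\zeta_\ell=(h_\ell,W_\ell Q_{\ell-1})$ form a Markov chain. Its transition laws $P(\zeta,\cdot)$ are centred Gaussians with covariances between $cI$ and $CI$. Doeblin's condition therefore holds uniformly, and the invariant law $\pi$ has a positive density.

Write $\log(R_\ell)_{ii}=f_i(\zeta_\ell)$, so that $|f_i(\zeta_\ell)|\le CA_\ell$, and put $\lambda_i=\pi f_i$. The series $g_i=\sum_{k\ge1}(P^kf_i-\lambda_i)$ converges uniformly to a bounded function. The variables
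$$f_i(\zeta_\ell)-\lambda_i+g_i(\zeta_\ell)-g_i(\zeta_{\ell-1}) \tag{6}$$
are martingale differences with bounded conditional exponential moments. Let $\nu^2$ be the stationary variance of (6) for $i=1$.

For a second parameter value, marked by a tilde,
$$\tilde\lambda_i-\lambda_i=\tilde\pi(\tilde P-P)(f_i+g_i).$$
The Gaussian covariances depend smoothly on the parameters. Hence $\lambda_i$ is Lipschitz, and $g_i$, $\pi$, $\nu^2$ are continuous. The noise only replaces $\sigma_b^2$ by $\sigma_b^2+\varepsilon^2$ in this chain. It changes $\lambda_i$ by $O(\varepsilon^2)$, which is negligible over $N^3$ layers, so we may use the noiseless values.

The formula for the mean now follows from (6), and (5) is Bernstein's inequality. The conditional variances of (6) are bounded functions of the chain, so their averages converge uniformly over $\mathcal K$. The martingale invariance principle [13] gives the Brownian limit.

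For (4), observe that $B_{j,k}W_{j+1}Q_j=Q_kR_k\cdots R_{j+1}$. Let $G$ hold the first $q$ columns of $W_{j+1}Q_j$, and let $O$ hold the top $q$ right singular vectors of $B_{j,k}$. Comparing $q$-dimensional volumes gives
$$|\det O^\top G|\le\frac{\exp\sum_{i\le q}(S_k^i-S_j^i)}{\prod_{i\le q}s_i(B_{j,k})}\le\|W_{j+1}\|^q .$$
Under the conditioning (G), $O$ is fixed and $O^\top G$ is Gaussian with covariance at least $cI$. Each column is within distance $\rho$ of the span of the preceding ones with probability at most $C\rho$. Thus the logarithm of the middle term has exponential tails. Taking differences in $q$ proves (4), which also identifies the $\lambda_i$ as the Lyapunov exponents.

Finally, let $f$ be $f_1$ or $f_1-f_2$. If the corresponding martingale difference had variance zero, $f$ would be essentially bounded. But $f$ is continuous and unbounded on the set where the matrix part of $\zeta$ is invertible. Both variances are therefore positive. If $\lambda_1=\lambda_2$, the central limit theorem would give $S_k^1-S_k^2<-\sqrt k$ with probability bounded below. This contradicts (4), since $s_1\ge s_2$. ∎

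### B. Regular Paths

We use two levels, $\theta=N^{1/10}$ and $\theta=N^{4/5}$. The first is meant unless the second is named. A path is *regular* on an interval if, for all $j\le k$ in that interval and all $i$,
$$\sum_{\ell=j}^kA_\ell\le C_0(k-j)+\theta, \tag{R1}$$
$$|\log s_i(J_{j,k})-(k-j)\lambda_i|\le C_0\big(\sqrt{(k-j)\theta}+\theta\big). \tag{R2}$$
It is *fully regular* if it is regular on $[1,L]$ and also satisfies there
$$\big|\log\|J_{j,k}\|-(S_k-S_j)\big|\le C_0\theta. \tag{R3}$$
Fix $C_0$ large. Since $J_{j,k}=D_k^{-1}B_{j,k}W_{j+1}D_j$, a union bound in (3)–(5) gives
$$\mathbb P(\text{not regular on }[2,L])\le e^{-c\theta},\qquad\mathbb P(\text{not fully regular})\le e^{-c\sqrt\theta}. \tag{7}$$

For any two paths, Taylor's formula gives
$$\delta_k=J_{j,k}\delta_j+\sum_{\ell=j+1}^kJ_{\ell,k}e_\ell,\qquad|e_\ell|\le C\|W_\ell\||\delta_{\ell-1}|^2+\varepsilon|\xi'_\ell-\xi_\ell|. \tag{8}$$
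The next result shows that linearisation remains valid over any of our depths, provided that the predicted separation stays small.

**Proposition 2.** *Let the first path be fully regular and let $K$ be a large constant. Let $\rho_j,\dots,\rho_k\in(0,e^{-K\theta}]$ satisfy $\rho_{\ell+1}\ge\rho_\ell e^{S_{\ell+1}-S_\ell}$. Suppose that $|\delta_j|\le\rho_j$ and that $\varepsilon|\xi_\ell'-\xi_\ell|\le2\sqrt\theta\rho_\ell$ for $j<\ell\le k$. Then $|\delta_k|\le e^{C\theta}\rho_k$. If the noises after layer $j$ agree, then also*
$$|\delta_k-J_{j,k}\delta_j|\le e^{(C-K)\theta}\rho_k .$$
*The constant $C$ does not depend on $K$.*

*Proof.* Put $a_\ell=|\delta_\ell|/\rho_\ell$. Insert (R1) and (R3) in (8), using $|S_\ell-S_{\ell-1}|\le C\theta$ and $N^3\le e^\theta$. This gives
$$a_\ell\le e^{C\theta}\Big(1+e^{-K\theta}\max_{j\le i<\ell}a_i^2\Big).$$
For large $K$, induction yields $a_\ell\le2e^{C\theta}$. When the noises agree, only the quadratic terms contribute to $\delta_k-J_{j,k}\delta_j$, which gives the second bound. ∎

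### C. From Entropy to Counting

Let $Y$ be the cube of the grid $\varepsilon\mathbb Z^n$ containing $h_L$. Let $\mathcal C$ stand for either $\mathcal W$ or $(X,\mathcal W)$. A *type* is a random variable $T$ with at most $N^C$ values, including an exceptional value $*$ of probability $O(N^{-2})$.

**Proposition 3.** *We have*
$$I_L=H(Y\mid\mathcal W)-H(Y\mid X,\mathcal W)+O(1). \tag{9}$$
*Let $T$ be a type and $v$ a function with $v(*)=0$.*

*(a) If $Y$ takes at most $e^{v(T)}$ values given $\mathcal C$ and $T\ne*$, then $H(Y\mid\mathcal C)\le\mathbb Ev(T)+O(\log N)$.*

*(b) If $\mathbb P(Y=y,T=t\mid\mathcal C)\le e^{-v(t)}$ for all $y,t$, then $H(Y\mid\mathcal C)\ge\mathbb Ev(T)-O(\log N)$.*

*(c) Let $E$ have probability $1-O(N^{-2})$. Suppose that two copies, independent given $\mathcal C$, satisfy $\mathbb P(Y=Y',E\cap E')\le e^{-z}$ with $z=O(N)$. Then $H(Y\mid\mathcal C)\ge z-O(1)$.*

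*Proof.* Put $a=h_L-\varepsilon\xi_L$ and write $\mathsf h$ for differential entropy. The error in (9) is $I(X;h_L\mid Y,\mathcal W)$. It is at most
$$n\log\varepsilon-\mathsf h(h_L\mid Y,a)=n\log\varepsilon-\mathsf h(\varepsilon\xi_L)+H(Y\mid a)=O(1).$$
Adjoining $T$ to $Y$ changes the entropy by $O(\log N)$, which gives (b). It also gives (a), because $\mathbb E|h_L|^2\le C$ implies $H(Y\mid T=*)\le CN+C\log(1/\mathbb P(T=*))$.

For (c), put $q(y)=\mathbb P(Y=y,E\mid\mathcal C)$, so that $\mathbb E[q(Y);E]\le e^{-z}$. By Jensen's inequality,
$$H(Y\mid\mathcal C)+\log2\ge\mathbb E[-\log q(Y);E]\ge\mathbb P(E)\big(z+\log\mathbb P(E)\big).\qquad∎$$

### D. Coverings and Collisions

Define
$$F(r,u)=\sum_{i=1}^n(r+u\lambda_i)^+ .$$
This function is Lipschitz, positively homogeneous, subadditive, and nondecreasing in $r$.

Put $m=\lceil\theta^{1/3}N^{2/3}\rceil$, which is of order $N^{7/10}$ or $N^{14/15}$ according to the level. A *block* is an interval of length between $m$ and $2m$. Errors of size $O(\sqrt{m\theta})$ on each of $O(N/m)$ blocks sum to $O(m)$. For two regular paths and $k-j\le2m$, (R1) and the bounds on $\phi'$ give
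$$\|J_{j,k}^{\pm1}\|\le e^{Cm},\qquad e^{-Cm}|\delta_j|-e^{Cm}\varepsilon\le|\delta_k|\le e^{Cm}(|\delta_j|+\varepsilon). \tag{10}$$
Let $w$ be a sufficiently large constant multiple of $m$.

**Proposition 4.** *Fix $\mathcal W$, $r\in[0,N]$ and $0\le k-j=O(N)$. Consider a family of paths, regular on $[j,k]$, whose values $h_j$ form a set of diameter at most $e^{-r}$. Their values $h_k$ can be covered by $\exp(F(N-r,k-j)+O(m))$ sets of diameter $\varepsilon$.*

*Proof.* For $k-j<m$ this follows from (10). Next let $[j,k]$ be a block and let $w\le r\le N-w$. Choose a reference path in the family. By (8) and (10), every other path satisfies
$$|\delta_k-J_{j,k}\delta_j|\le e^{Cm}(e^{-2r}+\varepsilon)\le e^{-r}s_n(J_{j,k}).$$
So $h_k'$ lies in an ellipsoid with semi-axes $2e^{-r}s_i(J_{j,k})$. For any $r'$, (R2) shows that this ellipsoid is covered by
$$\exp\big(F(r'-r,k-j)+O(\sqrt{m\theta})\big)$$
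sets of diameter $e^{-r'}$.

In general, split $[j,k]$ into blocks. Apply this step repeatedly, with the exponent of the diameter moving linearly from the point of $[w,N-w]$ nearest to $r$ to the point $N-w$. The costs add up by homogeneity. The changes of scale at the two ends cost a factor $e^{O(w)}$. ∎

For two paths, let $r_\ell$ be the integer part of the point of $[0,N]$ nearest to $-\log|\delta_\ell|$.

**Proposition 5.** *Let two paths have independent noises. Let $j\ge1$, $0\le k-j=O(N)$ and $r\in[0,N]$. Then*
$$\mathbb P\big(r_k\ge r,\ \text{both regular on }[j,k]\mid\mathcal F_j\big)\le e^{O(m)}\Big(e^{-F(r-r_j,k-j)}+\max_{0\le u\le k-j}e^{-F(r,u)}\Big).$$

*Proof.* By (10), regular paths satisfy
$$r_k\le r_j+w\qquad\text{if }k-j\le2m. \tag{11}$$
This settles the case $k-j<m$.

Suppose that $[j,k]$ is a block and $r_j\ge w$. We claim that the probability is at most
$$\exp\big(-F(r-r_j,k-j)+O(\sqrt{m\theta})\big). \tag{12}$$
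This is trivial for $r=0$, so let $r>0$. Condition as in (G) at layer $j+1$, including the later noises of both paths. This fixes $J=J_{j+1,k}$ and the map $\Psi$ that sends
$$y=\delta_{j+1}=W_{j+1}\Delta_j+\varepsilon(\xi'_{j+1}-\xi_{j+1})$$
to $\delta_k$. We may assume that the conditioned variables are compatible with regularity. Then $y$ is an isotropic Gaussian with standard deviation at least $e^{-r_j-C\theta}$, and regularity forces $|y|\le e^{-r_j+C\theta}$.

On this ball, $\|D\Psi-J\|\le e^{Cm-w}\le s_n(J)/2$. Hence
$$|J(y-\tilde y)|\le2|\Psi(y)-\Psi(\tilde y)|.$$
The points of the ball with $|\Psi(y)|\le e^{-r}$ therefore lie in a rotated box with sides $8e^{-r}/s_i(J)$. Its probability is at most $\prod_i\min(1,e^{r_j-r+C\theta}/s_i(J))$, and (R2) gives (12).

Now split a general interval into blocks, and fix the values of $r_\ell$ at their endpoints. There are $(N+1)^{O(N/m)}\le e^{O(m)}$ choices. If every block starts at a value of at least $w$, then (12) and subadditivity give the first term of the bound. Otherwise, take the last block that starts below $w$. By (11) it ends below $2w$. Applying (12) to the remaining blocks gives the second term. ∎

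## III. An Analytic MI at Logarithmic Depth

Put
$$\Lambda=\sum_i\lambda_i^+,\qquad d(t)=\min_{0\le u\le t}F(1,u),\qquad d=\min_{u\ge0}F(1,u).$$
The number $d$ is the Kaplan–Yorke dimension. If $k<n$ is the largest index with $\lambda_1+\dots+\lambda_k\ge0$, then $d=k+(\lambda_1+\dots+\lambda_k)/|\lambda_{k+1}|$.

### A. The Information Profile

**Theorem 1.** *Under (A), uniformly over $\mathcal K$ and over bounded $t=L/N$,*
$$I_L=N\big(d(t)-t\Lambda\big)^++O(N^{7/10}).$$

*Proof.* By (9), it suffices to show that
$$H(Y\mid\mathcal W)=Nd(t)+O(m),\qquad H(Y\mid X,\mathcal W)=N\min(d(t),t\Lambda)+O(m).$$

For the upper bounds, use Proposition 3(a), with $T$ recording whether the path is regular. Regular paths have $|h_j|\le\sqrt\theta$. Proposition 4 with $r=0$ and the best starting layer $j$ then bounds both entropies by $Nd(t)+O(m)$. Given $X$ as well, $h_1$ lies in a known ball of radius $\varepsilon\sqrt\theta$. Taking $j=1$ and $r=N$ gives the further bound $F(0,L)+O(m)=L\Lambda+O(m)$.

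For the lower bounds, use Propositions 3(c) and 5, noting that $Y=Y'$ implies $r_L\ge N-C$. For paths with the same input, $F(N-r_1,L)\ge L\Lambda$, which gives the second formula. For independent inputs, $\delta_1$ has density at most $e^{C\theta}$ given any $W_1$ allowed by (R1). The event $r_1=r$ then costs a factor $e^{-nr+C\theta}$. Since
$$nr+F(N-r,L)\ge F(N,L)\ge Nd(t),$$
the first formula follows. ∎

If $\lambda_1<0$, the profile is positive exactly for $t<t_*=1/|\lambda_1|$.

If $\lambda_1>0$, let $u_*$ be the largest minimiser of $F(1,\cdot)$, and let $n_+$ count the positive exponents. Then $d\ge n_++u_*\Lambda$ and $\Lambda\le n_+\lambda_1$, so
$$t_*:=d/\Lambda\ge u_*+1/\lambda_1 . \tag{13}$$
Again the profile is positive exactly for $t<t_*$. In both cases $t_*\le n/|\lambda_1|$.

If $\lambda_1=0$, the profile falls from $n$ to $1$ and then stays constant.

### B. Complete Loss of Information off the EoC

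Beyond depth $t_*N$, Theorem 1 still allows $O(N^{7/10})$ nats. We now show that nothing survives.

A predictability time equal to dimension divided by entropy was proposed heuristically for chaotic systems by Farmer [14]. The closest rigorous results are the cutoff at the entropic time for sparse random Markov chains [15], and Avelin's cutoff for the absorption at zero of rounded, bias-free tanh networks in the contracting regime [16].

**Theorem 2.** *Under (A), fix $(\sigma_w,\sigma_b)$ with $\lambda_1\ne0$, and fix $t>t_*$. Then $I_L\to0$ for $L\ge tN$.*

*Proof.* By data processing we may take $L=\lceil tN\rceil$. Constants may now depend on $\lambda_1$ and $t$.

*Reduction to total variation.* Let $p_X$ and $\bar p$ be the densities of $h_L$ given $(X,\mathcal W)$ and given $\mathcal W$. Put
$$\imath=\log^+(p_X/\bar p)(h_L),\qquad\eta=\mathbb E\|p_X-\bar p\|_{TV}=\mathbb E(1-e^{-\imath}).$$
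We have $p_X\le\varepsilon^{-n}$. Also $\mathbb P(\bar p(h_L)\le e^{-z}\gamma(h_L))\le e^{-z}$, where $\gamma$ is the standard Gaussian density. Hence $\mathbb E\imath^2\le CN^2$. From $\imath\le(1+\imath)(1-e^{-\imath})$ and Cauchy–Schwarz, $I_L\le CN\sqrt\eta$. It suffices to prove $\eta=o(N^{-2})$.

*A drift estimate.* We follow the approach of [17]. If $\lambda_1<0$, give two paths the same noise and put $\Gamma_\ell=|\Delta_\ell|$. If $\lambda_1>0$, give them independent noises and put $\Gamma_\ell=|\Delta_\ell|+\varepsilon$. In both cases $\delta_{\ell+1}/\Gamma_\ell$ is, given $\mathcal F_\ell$, a centred Gaussian with covariance between $cI$ and $CI$. So the increments of $\log\Gamma_\ell$ have bounded conditional exponential moments.

For fixed $k$, Taylor's formula gives, uniformly as $\Gamma_j\to0$,
$$\Delta_{j+k}/\Gamma_j=By+e+o_{\mathbb P}(1),\qquad B=B_{j,j+k},\quad y=\delta_{j+1}/\Gamma_j .$$
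Here $e$ is the linear contribution of the later noises, and vanishes when the noise is shared. Under the conditioning (G), $B$ and $e$ are fixed, so $\mathbb P(|By+e|\le z\|B\|)\le Cz$. Therefore
$$\mathbb E\log|By+e|\ge\mathbb E\log\|B\|-C,\qquad\mathbb E\log|By|\le\mathbb E\log\|B\|+C,$$
where expectations are conditional on $\mathcal F_j$ and $C$ does not depend on $k$. By Proposition 1, $\mathbb E\log\|B\|=k\lambda_1+O(1)$.

Choose $k$ large and then $\Gamma_*$ small. By uniform integrability, $\operatorname{sgn}(\lambda_1)\log(\Gamma_{j+k}/\Gamma_j)$ has conditional mean at least $1$ when $\Gamma_j\le\Gamma_*$. The exponential moments then give, for a small $\alpha>0$ independent of $\varepsilon$,
$$\mathbb E\big[(\Gamma_{j+k}/\Gamma_j)^{-\alpha\operatorname{sgn}\lambda_1}\mid\mathcal F_j\big]\le1-\alpha/2\qquad\text{if }\Gamma_j\le\Gamma_*. \tag{14}$$

*The ordered phase.* Take independent inputs and shared noise. From any state, a small weight matrix brings $\Gamma$ below $4^{-1/\alpha}\Gamma_*$ with probability at least $c$. Sample $\Gamma$ every $k$ layers from then on, and stop when it exceeds $\Gamma_*$. By (14), it is stopped with probability at most $1/4$. By (14) and Markov's inequality, for any fixed $K'$ it reaches $e^{-K'\theta}$ within $O(\theta)$ layers with probability at least $1/2$.

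Make $\lceil\theta\rceil$ such attempts. Except with probability $e^{-c\theta}$, some $j=O(\theta^2)$ has $|\Delta_{j-1}|\le e^{-K'\theta}$. On a fully regular path, $S_\ell-S_j\le C\theta$ for all $\ell\ge j$, because $\lambda_1<0$. For large $K'$, Proposition 2 thus applies with $\rho_\ell=|\delta_j|e^{S_\ell-S_j}$ and gives $|\delta_L|\le e^{t\lambda_1N+o(N)}$. Integrating out the last noise gives $\eta\le\mathbb E\min(1,|\delta_L|/\varepsilon)$. Since $t\lambda_1<-1$, this is $o(N^{-2})$.

*The chaotic phase: mixing of pairs.* By (13), choose $u>u_*$ and $t_0$ such that $1/\lambda_1<t_0<t_1:=t-u$. Put $L_0=\lfloor t_0N\rfloor$ and $L_1=\lfloor t_1N\rfloor$. Let $\mathbb P_{\rm s}$ and $\mathbb P_{\rm i}$ describe two paths with independent noises and, respectively, the same input or independent inputs. Let $E_0$ be the event that a path is regular on $[2,L_1]$ at level $N^{4/5}$.

We claim that the two laws of
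$$Z=(h_{L_1},h'_{L_1},\xi_{L_1},\xi'_{L_1},W_{L_1})$$
are within total variation distance $e^{-cN^{4/5}}$. For $r,v\ge0$,
$$F(r,v)\ge r,\qquad F(r-N,t_0N)\ge r,\qquad F(r-N,t_1N)\ge r. \tag{15}$$
Fix a small $\beta_0>0$ and apply Proposition 5 on $[2,L_0]$ at level $N^{4/5}$. Together with (7), it shows that $\Gamma_{L_0}\ge e^{-2\beta_0N}$ under either law, except with probability $e^{-cN^{4/5}}$.

We use Harris' theorem in the following form [18]. Suppose that $P\psi\le a\psi+b$ with $\psi\ge0$ and $a<1$. Suppose also that the laws $P(z,\cdot)$ with $\psi(z)\le R$ dominate a common measure of mass $c_1>0$, where $R>2b/(1-a)$. Then
$$\|P^i(z,\cdot)-P^i(z',\cdot)\|_{TV}\le Ce^{-ci}(1+\psi(z)+\psi(z')),$$
with $c,C$ depending only on $a,b,c_1,R$.

Apply this to the $k$-step kernel of $(x_\ell,x_\ell')$, with $\psi=\Gamma^{-\alpha}$. The drift condition follows from (14) and the exponential moments. On $\{\psi\le R\}$ we have $|\Delta|\ge c$, so the next pair $(h,h')$ is a centred Gaussian with covariance between $cI$ and $CI$. This gives the common measure. All constants are independent of $\varepsilon$. Running the chain from $L_0$ to $L_1-1$ proves the claim, if $\beta_0$ is small enough.

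*The chaotic phase: a second moment.* In this step let $Y$ be the cube of side $\varepsilon e^{-\theta}$ containing $h_L$. The gradients of $p_X$ and $\bar p$ have $L^1$ norm $O(1/\varepsilon)$. Averaging these densities over the cubes therefore changes them by $O(e^{-\theta})$ in $L^1$.

Let $E_1$ be the event that a path is regular on $[L_1,L]$ at level $\theta=N^{1/10}$. Put
$$q_X(y)=\mathbb P(Y=y,E_0\cap E_1\mid X,\mathcal W),\qquad\bar q=\mathbb E[q_X\mid\mathcal W].$$
Apply Proposition 4 from layer $L-\lceil u_*N\rceil$. Given $\mathcal W$, all the $q_X$ are supported on one set of at most $M=e^{dN+O(N^{7/10})}$ cubes. By Cauchy–Schwarz,
$$\Big(\mathbb E\sum_y|q_X-\bar q|\Big)^2\le M\,\mathbb E\sum_y(q_X^2-\bar q^2)=(\mathbb E_{\rm s}-\mathbb E_{\rm i})[\kappa;E_0\cap E_0'], \tag{16}$$
where $\kappa=M\,\mathbb P(Y=Y',E_1\cap E_1'\mid\mathcal F_{L_1})$. This is the same function of $Z$ under both laws. Proposition 5 gives
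$$\kappa\le e^{O(N^{7/10})}\big(1+e^{dN-F(N-r_{L_1},uN)}\big).$$

Since $F(1,u)>d$, choose $\beta>0$ with $F(1-\beta,u)\ge d$. On $\{r_{L_1}\le\beta N\}$ we have $\kappa\le e^{O(N^{7/10})}$. By the claim and (7), this event contributes at most $e^{O(N^{7/10})-cN^{4/5}}$ to (16).

By Proposition 5 on $[2,L_1]$, each value $r_{L_1}=r>\beta N$ contributes at most
$$e^{o(N)}\Big(e^{-F(r-N,t_1N)}+\max_{v\ge0}e^{-F(r,v)}\Big)\Big(1+e^{dN-F(N-r,uN)}\Big).$$
Two of the four products are at most $e^{-\beta N}$ by (15). The other two are exponentially small by subadditivity:
$$F(r-N,t_1N)+F(N-r,uN)\ge t\Lambda N,\qquad t\Lambda>d,$$
$$F(r,v)+F(N-r,uN)\ge F(N,uN+v)\ge NF(1,u),\qquad F(1,u)>d.$$
Thus (16) is at most $e^{-cN^{4/5}}$. Restoring the discarded paths by (7) gives $\eta\le e^{-cN^{1/10}}$. ∎

## IV. An Analytic MI on the Edge of Chaos

Near the EoC, the walk $S$ has almost no drift, and its fluctuations decide what is remembered. A fall of $S$ pushes the fine digits of the signal below the noise. A rise amplifies the noise, while the bounded activation prevents the signal from growing with it. Either movement destroys information, so the loss should be the oscillation
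$$\operatorname{osc}S=\max_{\ell\le L}S_\ell-\min_{\ell\le L}S_\ell .$$
Describing the log-distance between trajectories by a reflected random walk is a familiar heuristic for the onset of chaos [19], [20]. We show that such walks give the two entropies in (9).

### A. Entropies as Reflected Walks

**Proposition 6.** *Under (A), there are constants $c_0,t_0>0$ such that, if $|\lambda_1|\le c_0$ and $2t_0N\le L\le N^3$, then*
$$I_L=\mathbb E(N-\operatorname{osc}S)^++O\big(N^{7/10}+N|\lambda_1|\big).$$

*Proof.* By Proposition 1, we can choose $c_0,t_0$ so that $|\lambda_1|\le c_0$ implies $t_0\lambda_2\le-1$. Define a walk in $[0,N]$ by
$$V_{\ell+1}=\min\big(N,(V_\ell+S_{\ell+1}-S_\ell)^+\big).$$
Start it from $V_1=N$ when $\mathcal C=\mathcal W$, and from $V_1=0$ when $\mathcal C=(X,\mathcal W)$.

Until the oscillation exceeds $N$, the two walks equal $N+S_\ell-\max_{j\le\ell}S_j$ and $S_\ell-\min_{j\le\ell}S_j$. At that time they meet. Their difference at layer $L$ is therefore $(N-\operatorname{osc}S)^+$. By (9), it suffices to prove in both cases that
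$$H(Y\mid\mathcal C)=\mathbb EV_L+O(m+N|\lambda_1|).$$
Paths that are not fully regular receive the type $*$. Let $K$ be a large constant.

*Upper bound.* Put $L'=L-\lceil t_0N\rceil$. If $V_{L'}>N-K\theta$, let $j=L'$. Otherwise, let $j$ be the least index such that $V\le N-K\theta$ throughout $[j,L']$. The type is $(j,v)$, where $v=\lfloor V_{L'}\rfloor$.

Either $j=1$ and $V_1=0$, or $V_j\ge N-O(\theta)$. In the first case, $h_j$ lies in a ball of radius $\varepsilon\sqrt\theta$ determined by $\mathcal C$. In the second, it lies in the ball of radius $\sqrt\theta$ about the origin. In either case, given $\mathcal C$, the paths of one type split into $e^{O(\theta)}$ families within which $|\delta_j|\le\varepsilon e^{V_j}$.

If $j<L'$, the upper barrier is inactive on $[j,L']$, so Proposition 2 applies with $\rho_\ell=\varepsilon e^{V_\ell}$. Each family therefore has diameter at most $\varepsilon e^{v+O(\theta)}$ at layer $L'$. This is also true if $j=L'$. By Proposition 4, the logarithm of the number of possible values of $Y$ is at most
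$$F(v,L-L')+O(m)\le v+O(m+N|\lambda_1|),$$
since only the first term of $F$ can be positive.

If $V_L<V_{L'}$, the upper barrier is inactive after the last layer at which $V\ge V_{L'}$. Hence $V_{L'}-V_L$ is at most the oscillation of $S$ on $[L',L]$. By (R2) and (R3), that oscillation is $O(m+N|\lambda_1|)$. Proposition 3(a) gives the upper bound.

*Lower bound.* Let $j$ be the last index with $V_j=0$. If there is none, let $j=1$, in which case $V_j=N$. Put $M=\max_{j\le\ell\le L}(S_\ell-S_j)$. The lower barrier is inactive after layer $j$, so
$$V_L=S_L-S_j+\min(V_j,N-M).$$
Set $\rho=\exp\lfloor\min(V_j,N-M)-N-K\theta\rfloor$. Then
$$\rho e^{M}\le e^{-K\theta},\qquad\rho\le\varepsilon e^{V_j-K\theta},\qquad\rho e^{S_L-S_j}\ge\varepsilon e^{V_L-K\theta-1}. \tag{17}$$
Let $i$ index the longest column of $J_{j,L}$. The type is $(j,i,\rho,v)$, where $v=\lfloor V_L\rfloor$. It takes polynomially many values.

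Fix a type and a cube $y$. Condition on $\mathcal C$, the noises after layer $j$, and all coordinates of $h_j$ except $z=(h_j)_i$. There are two cases, and the type determines which one occurs.

- If $V_j=0$, condition also on $X$ and the noises before layer $j$. Then $z$ is Gaussian with standard deviation $\varepsilon$.
- If $V_j=N$, then $j=1$ and $X$ is not conditioned on. Then $z$ is Gaussian with standard deviation at least $\sigma_xs_n(W_1)$, which is at least $\sigma_xe^{-\theta}$ whenever the type can occur.

By (17), the standard deviation is at least $\rho$ in both cases.

Let $\mathcal Z$ be the set of values of $z$ that are compatible with the given type and with $Y=y$. Take distinct $z,z'\in\mathcal Z$ with $|z-z'|\le\rho$. By (17), Proposition 2 applies with $\rho_\ell=|z-z'|e^{S_\ell-S_j}$. By (R3), the linear term has norm at least $e^{-C\theta}\rho_L$, and for large $K$ the remainder is at most half as large. Therefore
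$$\sqrt n\,\varepsilon\ge|\delta_L|\ge\tfrac12e^{-C\theta}|z-z'|e^{S_L-S_j}.$$
By (17) again, $|z-z'|\le\rho e^{-v+O(\theta)}$.

Thus $\mathcal Z$ occupies at most a fraction $e^{-v+O(\theta)}$ of every interval of length $\rho$. Such a set has probability at most $e^{-v+O(\theta)}$ under any Gaussian with standard deviation at least $\rho$. Proposition 3(b) gives the lower bound. ∎

### B. The Critical Law

Let $\mathsf B$ be a standard Brownian motion. Define
$$U(a,s)=\mathbb E\Big(1-\operatorname*{osc}_{0\le u\le1}\big(au+\sqrt s\,\mathsf B_u\big)\Big)^+,$$
with $U=0$ if $a$ or $s$ is infinite. Clearly $U(a,0)=(1-|a|)^+$.

The expression inside the expectation is the length of the set of starting points from which the path stays in $[0,1]$. Thus
$$U(a,s)=\int_0^1\mathbb P\big(x+au+\sqrt s\,\mathsf B_u\in[0,1]\text{ for all }u\le1\big)\,dx. \tag{18}$$
For $s>0$ put $\beta=a/s$. The transition density of the process killed on leaving $[0,1]$ is
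$$2e^{\beta(y-x)}\sum_{k\ge1}\sin(k\pi x)\sin(k\pi y)e^{-(\beta^2+k^2\pi^2)s/2}.$$
Integrating in $x$ and $y$ gives
$$U(a,s)=\sum_{k\ge1}\frac{4k^2\pi^2\big(1-(-1)^k\cosh\beta\big)}{(\beta^2+k^2\pi^2)^2}\,e^{-(\beta^2+k^2\pi^2)s/2}. \tag{19}$$

The constraint in (18) is jointly convex in $(a,x,\mathsf B)$, and marginals of log-concave functions are log-concave [21]. Discretising time and passing to the limit shows that $U(\cdot,s)$ is log-concave. For $s>0$ it is also even, real analytic by (19), and vanishes at infinity. Consequently
$$U(a,s)<U(0,s)\qquad\text{for }a\ne0,\ 0\le s<\infty. \tag{20}$$

**Theorem 3.** *Under (A), let $L$ and $(\sigma_w,\sigma_b)\in\mathcal K$ depend on $\varepsilon$ in such a way that*
$$\frac LN\to\infty,\qquad\frac{L\lambda_1}{N}\to a\in[-\infty,\infty],\qquad\frac{L\nu^2}{N^2}\to s\in[0,\infty].$$
*Then $I_L/N\to U(a,s)$. In particular, (2) holds on the EoC.*

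*Proof.* Suppose first that $s<\infty$. After passing to subsequences, either $\lambda_1\to0$ or $|\lambda_1|\ge c$.

In the first case Proposition 6 applies. If $a$ is finite, Proposition 1 shows that $S_{\lceil uL\rceil}/N$ converges in law to $au+\sqrt s\,\mathsf B_u$. The functional $(1-\operatorname{osc})^+$ is bounded and continuous, so the result follows. If $a$ is infinite, then $|S_L|/N\to\infty$ in probability and the limit is zero.

In the second case $a$ is infinite. Theorem 1 at depth $\lceil nN/c\rceil$ and data processing give $I_L=o(N)$.

If $s=\infty$, data processing, the finite case and (20) give $\limsup I_L/N\le U(0,s')$ for every $0<s'<\infty$. Let $s'\to\infty$. ∎

## V. Comparison of Initialisations

We can now prove the optimality suggested in [1], in the regime (A).

**Theorem 4.** *Under (A), suppose that $\mathcal K$ meets the EoC, that $L/N\to\infty$ and that $L=O(N^2)$. Let $p_\varepsilon\in\mathcal K$ maximise $I_L$ over $\mathcal K$ up to an error $o(N)$. Then*
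$$\lambda_1(p_\varepsilon)=o(N/L).$$
*If also $\liminf L/N^2>0$, then every limit point of $p_\varepsilon$ minimises $\nu^2$ over the part of the EoC in $\mathcal K$.*

*Proof.* Pass to a subsequence along which $p_\varepsilon\to p$, $L/N^2\to\tau$ and $L\lambda_1(p_\varepsilon)/N\to a$. For every $p_0\in\mathcal K$ on the EoC, Theorem 3 gives
$$U(a,\tau\nu^2(p))\ge U(0,\tau\nu^2(p_0))>0.$$
So $a$ is finite, and hence $\lambda_1(p)=0$. Taking $p_0=p$ and using (20) gives $a=0$. The last assertion follows because $U(0,\cdot)$ is strictly decreasing. ∎

It remains to relate $\{\lambda_1=0\}$ to the mean field EoC used in [1]. For $h\sim\mathcal N(0,q)$ put $\mathcal V(q)=\sigma_w^2\mathbb E\phi(h)^2+\sigma_b^2$. Let $q^*$ be its fixed point, and let $\chi=\sigma_w^2\mathbb E\phi'(h)^2$ at $q=q^*$. The mean field EoC is $\{\chi=1\}$. A formal expansion of $\lambda_1$ in $1/n$ is given in [4]. We verify its leading term, which is all that we need.

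**Proposition 7.** *For $\phi=\tanh$, we have $\lambda_1\to\frac12\log\chi$ as $n\to\infty$, uniformly on $\mathcal K$. Hence points of the EoC in $\mathcal K$ accumulate only on $\{\chi=1\}$. For each $\sigma_b>0$ and all large $n$, some $(\sigma_w,\sigma_b)$ lies on the EoC.*

*Proof.* In the stationary noiseless chain, let $v$ be the first column of $Q$. Put
$$q=\sigma_w^2|x|^2/n+\sigma_b^2,\qquad\mu=\sigma_w^2\,x\cdot v/\sqrt n .$$
The coordinates of the next pair $(h,\sqrt nWv)$ are independent Gaussian pairs with variances $q,\sigma_w^2$ and covariance $\mu$. By the law of large numbers, the next $R_{11}^2$ is uniformly close in probability to
$$\mathcal R^2=(1-\beta)\,\sigma_w^2\mathbb E\phi'(h)^2+\beta\,\sigma_w^2\mathbb E[h^2\phi'(h)^2]/q,\qquad\beta=\frac{\mu^2}{\sigma_w^2q}\in[0,1].$$
Likewise, the next $(q,\mu)$ is close to $(\mathcal V(q),\mu\mathcal V'(q)/\mathcal R)$, where $\mathcal V'(q)=\sigma_w^2\mathbb E[h\phi(h)\phi'(h)]/q$. Along convergent parameters, every limit of the stationary laws of $(q,\mu)$ is invariant under this continuous map.

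For tanh we have $0\le h\phi\phi'\le\phi^2$, so $0<\mathcal V'(q)\le(\mathcal V(q)-\sigma_b^2)/q$. Thus $\mathcal V$ is increasing and $\mathcal V(q)/q$ is strictly decreasing. The fixed point $q^*$ is therefore unique and globally attracting, and $\mathcal V'(q^*)<1$.

At $q^*$, Gaussian integration by parts gives $\mathcal V'=\chi+\sigma_w^2\mathbb E\phi\phi''\le\chi$, so $\mathcal V'^2<\chi$. Cauchy–Schwarz and $\sigma_w^2\mathbb E\phi^2<q^*$ give $\mathcal V'^2<\sigma_w^2\mathbb E[h^2\phi'^2]/q^*$. Hence $\mathcal V'/\mathcal R<1$ uniformly in $\beta$. The only invariant law is the point mass at $(q^*,0)$, so $R_{11}^2\to\chi$ in probability.

With $g=\sqrt nWv$, we have
$$\frac1n\sum_i\log\big(\phi'(h_i)^2g_i^2\big)\le\log R_{11}^2\le\frac1n\sum_ig_i^2 .$$
Both bounds are bounded in $L^2$, so $\lambda_1=\mathbb E\log R_{11}\to\frac12\log\chi$.

Finally, $c\sigma_w^2/\sqrt{1+\sigma_w^2+\sigma_b^2}\le\chi\le\sigma_w^2$. For large $n$, the continuous function $\lambda_1$ therefore changes sign as $\sigma_w$ varies. ∎

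## VI. Conclusion

For smooth sigmoidal DNNs of fixed width with Gaussian inputs, weights and nondegenerate biases, we have determined the leading small-noise behaviour of the MI at every depth. Off the EoC, the Lyapunov spectrum fixes both the information profile and the logarithmic depth at which the input is forgotten. On the EoC, one degree of freedom survives to the square of that depth, and is eroded only by the fluctuations of the Jacobian norm. At depths of order $\log^2(1/\varepsilon)$, the best initialisations in a compact set meeting the EoC have asymptotically zero drift $\lambda_1$ and, subject to that, the smallest variance $\nu^2$.

The error terms depend on the width, so these results do not describe infinite width at a fixed noise level. The case $\sigma_b=0$ and activations such as ReLU also lie outside (A).
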